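# Extrapolating Scaling Laws from Two Moments: Near-Optimal Confidence for Every Fixed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling law is fitted to a few small training runs and read off far outside their range. Its error bars and pilot designs are usually derived from the prediction variance, which determines confidence when the noise is Gaussian. We study the confidence attainable when the noise is only known to have mean zero and variance below a given bound, and its law may vary between configurations. We make three contributions.

First, for every fixed design in a correctly specified linear model with $p$ coefficients, every target and every interval width, the minimax probability of missing the target lies between $\Delta/2$ and $[C(1+\log(1/\Delta)/p)]^{2p}\Delta$. Here $C$ is universal and $\Delta$ is an explicit overlap between two-valued noise laws. No condition is placed on the number of runs, their leverage or their conditioning. A factor exponential in $p$ is unavoidable.

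Second, we prove a companion bound with explicit constants, which extends to Chinchilla-type laws on geometric grids.

Third, we show that the best error exponent of a non-adaptive design under a large compute budget is the value of a concave program. Its solutions can require arbitrarily many model scales, even for a straight line.

## 1 Introduction

Decisions about a large language model are made before it is trained, on the evidence of a few smaller runs. Scaling laws turn that evidence into a forecast (Kaplan et al., 2020; Hoffmann et al., 2022). A team relying on such a forecast needs to know how likely it is to be wrong, and which runs would make that least likely.

The paper *Extrapolating Large Models from the Small* (Anonymous; henceforth ELM) makes both questions precise. It scores a forecast by its Equivalent Sample Size (ESS), the number of direct test examples that would give a confidence interval of the same length. With Gaussian noise, maximizing ESS amounts to minimizing the least-squares variance, and ELM shows that three model scales suffice for this. Its Appendix E.2 suggests keeping the same objective for any noise of bounded variance.

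Two difficulties stand in the way. First, training runs can be unstable, and a variance says little about rare large errors. For least squares it gives only Chebyshev's inequality. Second, the sub-Gaussian guarantees of robust regression typically assume many runs and a well-spread design. A scaling study has few runs, and one or two expensive ones may decide the forecast. Choosing among such designs requires knowing the best attainable confidence for each of them.

Our first contribution determines the minimax miss probability of every fixed linear design, within a factor that is polylogarithmic for a fixed number $p$ of coefficients (Theorem 4.2). The logarithm of that probability is therefore determined to first order whenever it is large compared with $p$, uniformly over designs. Noise taking just two values per run turns out to be nearly least favorable.

Our second contribution is a way of building confidence regions from second moments by counting dimensions of spaces of polynomials. It yields explicit constants (Theorem 5.2) and also covers polynomially parametrized laws (Theorem 7.1).

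Our third contribution identifies the optimal non-adaptive use of a large budget (Theorem 6.1). Under this criterion, no bounded number of scales suffices for all interval widths (Proposition 6.2).

These results share one principle. Under Gaussian noise, a run at which two candidate laws differ by $2h$ standard deviations contributes $h^2/2$ to the error exponent. Under a variance bound, it contributes $\frac12\log(1+h^2)$. A correction is needed when a few runs dominate, and the overlap $\Delta$ supplies it.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the main theorem, and Section 5 describes the regions that attain it. Section 6 treats design, Section 7 treats nonlinear laws, and Section 8 concludes. All proofs are in Appendix A.

## 2 Related Work

Variance-optimal extrapolation designs go back to Elfving (1952) and Hoel & Levine (1964). ELM and Li et al. (2026) develop cost-aware designs for scaling laws. Lourie et al. (2026) and Mlodozeniec & Frei (2026) document how much extrapolations vary among fits that agree near the data. He et al. (1990) relate the tails of regression estimators to their breakdown points, and Müller (1995) shows that high breakdown conflicts with the replication favored by classical designs. Section 6 quantifies a similar conflict in terms of minimax confidence.

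For a single mean, Gaussian-type confidence under finite variance is well understood (Catoni, 2012; Devroye et al., 2016; Lee & Valiant, 2022). Hammouda et al. (2026) study the limits of such inference. For regression, Hsu & Sabato (2016) and Lugosi & Mendelson (2020) obtain high-confidence rates under regularity conditions on a random design. Tajdini et al. (2026) obtain optimal rates without a variance, with a lower bound for a particular random design. Xie et al. (2025) and Derumigny et al. (2025) construct intervals under contamination and under higher-moment bounds, respectively. To our knowledge, no earlier result gives the minimax error exponent of an arbitrary fixed design under a variance bound.

Building estimators from pairwise tests is due to Le Cam (1973) and Birgé (1983). The $\rho$-estimators of Baraud et al. (2017) allow arbitrary fixed designs, with Hellinger-type risk bounds relative to a model for the noise density. Two-point lower bounds are known to be tight up to constants for linear functionals over convex models (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). That theory does not apply directly here, because mixing laws with different means can violate a variance bound.

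Several ingredients have earlier sources. Our two-valued pair maximizes Hellinger affinity for given means and variances (Nishiyama, 2020). Products of nonnegative quadratics underlie Catoni's estimator. The second moment of a multilinear polynomial in independent inputs depends only on two moments of each input, a fact basic to Mossel et al. (2010). Our dimension count resembles the post-selection technique of Christandl et al. (2009). Lemma A.3 is an instance of the formula of Duistermaat & Heckman (1982), which we prove directly.

## 3 The Scaling Prediction Problem under Two Moments

**Background.** We observe $n$ runs,

$$Y_i=x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and wish to predict $x_*^\top\beta$ for a target $x_*\neq0$. The features $x_i\in\mathbb R^p$ are fixed in advance. They may include an intercept, log model size, log data size and interactions. The matrix $X$ with rows $x_i^\top$ has rank $p$. We write $V=X\mathbb R^p$ and $L(X\beta)=x_*^\top\beta$.

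**Noise.** We call $\epsilon$ *admissible* if, for a known $\sigma$ and every $i$,

$$\mathbb E[\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1}]=0,\qquad \mathbb E[\epsilon_i^2\mid\epsilon_1,\dots,\epsilon_{i-1}]\le\sigma^2 .$$

We choose units so that $\sigma=1$. Known run-specific bounds $\sigma_i$ are handled by rescaling the rows.

**Prediction Uncertainty.** The minimax miss probability at half-width $r>0$ is

$$\delta_*(r)=\inf_{\widehat L}\ \sup_{\beta,\ \epsilon\text{ admissible}}\ \mathbb P\big(|\widehat L(Y)-x_*^\top\beta|>r\big),$$

where estimators may be randomized. With the identity link and the Hoeffding calibration of ELM, the best ESS that can be guaranteed at this half-width is $\log(1/\delta_*(r))/(2r^2)$.

*Remark* 1 (The Noise Class). Our lower bounds use independent noise of variance exactly one, identically distributed among runs with the same configuration. All results therefore also hold for that smaller class. If one assumes a single noise law for all configurations, the upper bounds remain valid, but we do not claim the lower bounds.

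## 4 Uncertainty Quantification via the Two-Valued Overlap

**Motivation.** Suppose that the mean vector is either $h$ or $-h$. Put $a_i=\operatorname{arsinh}h_i$ and draw signs $\zeta\in\{\pm1\}^n$ from

$$P_h(\zeta)=\prod_{i=1}^n\frac{e^{a_i\zeta_i}}{2\cosh a_i}.$$

The observations $Y_i=\zeta_i\cosh a_i$ are independent, with mean $h_i$ and variance one. Under $P_{-h}$ they take the same two values and have mean $-h_i$. No procedure can separate the common part of these two laws.

**Definition 1** (Two-Valued Overlap). For $h\in\mathbb R^n$, let

$$\Delta(h)=\sum_\zeta\min\{P_h(\zeta),P_{-h}(\zeta)\},\qquad J(h)=\frac12\sum_{i=1}^n\log(1+h_i^2).$$

Let $\Delta_*(r)$ be the maximum of $\Delta(h)$, and $J_*(r)$ the minimum of $J(h)$, over $h\in V$ with $L(h)=r$.

**Proposition 4.1.** *The overlap depends only on $|h_1|,\dots,|h_n|$ and is nonincreasing in each. Moreover,*

$$\Delta(h)=e^{-J(h)}\,2^{-n}\sum_\zeta e^{-|a\cdot\zeta|},\qquad \max\Big\{\tfrac12e^{-2J(h)},\ e^{-J(h)-\|a\|_2}\Big\}\le\Delta(h)\le e^{-J(h)}. \tag{2}$$

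In particular, both extrema in Definition 1 are attained. Our main result says that this simple obstruction is nearly the only one.

**Theorem 4.2** (Minimax Confidence of a Fixed Design). *There is a universal constant $C$ such that, for every design and target in model (1) and every $r>0$,*

$$\frac12\,\Delta_*(r)\ \le\ \delta_*(r)\ \le\ \Big[C\Big(1+\frac1p\log\frac1{\Delta_*(r)}\Big)\Big]^{2p}\Delta_*(r).$$

**Implications for ESS.** With $t=\log(1/\Delta_*(r))$, the theorem gives

$$\log\frac1{\delta_*(r)}=t+O\big(p\log(2+t/p)\big).$$

The best guaranteed ESS is thus $(1+o(1))\,t/(2r^2)$ as $t/p\to\infty$, uniformly over designs. When all $|h_i|$ are small, $J(h)\approx\|h\|_2^2/2$ and the Gaussian exponent appears. For a single run, $\Delta(h)\sim1/(2h^2)$ as $h\to\infty$, which is Chebyshev's order. The theorem also covers every mixture of these regimes.

**The Role of Dimension.** Under Gaussian noise, the confidence for one target depends on its variance alone. Under a variance bound, the comparison in Theorem 4.2 must depend on $p$.

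**Proposition 4.3.** *For every odd $p\ge3$ there are a design and a target such that $\delta_*(r)\ge\dfrac{2^{p/2}}{4\sqrt p}\,\Delta_*(r)$ for all sufficiently large $r$.*

## 5 Multilinear Polynomials Attain the Overlap

We begin with two hypotheses.

**Proposition 5.1** (Two-Valued Noise Is Nearly Least Favorable). *For every $h\in\mathbb R^n$, some test between the means $h$ and $-h$ has worst-case error probabilities, over admissible noise, that sum to at most $4\Delta(h)$. No test achieves a sum below $\Delta(h)$.*

The test takes the optimal decision rule for two-valued noise, extends it to a multilinear polynomial on $\mathbb R^n$, and thresholds at $1/2$. No admissible noise can give this polynomial a larger second moment than two-valued noise does.

Estimation requires infinitely many such tests at once. A closed set $G\subset\mathbb R^n$ of plausible noise vectors defines the confidence region $\{\mu\in V:Y-\mu\in G\}$. The *risk* of $G$ is the supremum of $\mathbb P(\epsilon\notin G)$ over admissible noise. We say that $G$ *confuses* $h\in V$ if $z\in G$ and $z-2h\in G$ for some $z$. Half the difference of any two points of the region is confused by $G$.

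**Theorem 5.2** (An Explicit Region). *For every $A>p$ there is a closed set with risk at most $[e(1+2A/p)]^pe^{-A}$ that confuses only vectors with $J(h)\le A$. Consequently, for every $r>0$,*

$$\delta_*(r)\le\big[e\,(1+2J_*(r)/p)\big]^p\,e^{-J_*(r)}. \tag{3}$$

The reason is that the degree-$k$ part of $\prod_i(1+h_i\epsilon_i)$ is a homogeneous polynomial in $h\in V$. As $h$ varies, it stays in a space of dimension at most $\binom{k+p-1}{k}$, however large or ill-conditioned $X$ is. Second moments suffice to control a supremum over such a space.

**Theorem 5.3** (A Region Matching the Overlap). *For every $t\ge0$ there is a closed set with risk at most $[C(1+t/p)]^{2p}e^{-t}$ that confuses only vectors with $\Delta(h)>e^{-t}$.*

Here we smooth the tests of Proposition 5.1 so that they depend analytically on $h$, and apply the dimension count locally. The number of neighborhoods needed is controlled by a volume that is exactly the same for all designs.

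Neither region depends on $x_*$. Each gives simultaneous intervals for all targets.

**When Variance Is the Right Summary.** Let $v=x_*^\top(X^\top X)^{-1}x_*$ be the least-squares variance under unit-variance noise. Let $\ell=\max_ix_i^\top(X^\top X)^{-1}x_i$ be the largest leverage.

**Corollary 5.4.** *We have*

$$\frac1{2\ell}\log\Big(1+\frac{\ell r^2}v\Big)\le J_*(r)\le\frac{r^2}{2v}.$$

*Along any sequence of problems with $\log(1/\delta)/p\to\infty$ and $\ell\log(1/\delta)\to0$, the shortest half-width with miss probability at most $\delta$ is $(1+o(1))\sqrt{2v\log(1/\delta)}$, as under Gaussian noise.*

**Example 1.** Take $x_i=(1,s_i)$, where $s_i$ is log model size, and a target larger than every run. Let $m$ be $n$ minus the largest number of runs that share one size. For a fixed design,

$$\delta_*(r)=r^{-2\lceil m/2\rceil+o(1)}\qquad(r\to\infty). \tag{4}$$

Four runs at one size and two at another, the pattern in Figure 2 of ELM, give $m=2$. No estimator then improves on Chebyshev's exponent. Six distinct sizes give $r^{-6+o(1)}$, however large their variance. Variance and guaranteed confidence can therefore rank two designs in opposite orders.

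## 6 Uncertainty Reduction by Design

**Objective Function.** Let the available configurations form a compact set $\mathcal X$ spanning $\mathbb R^p$, with a continuous cost $c>0$. Write $\delta_B(r)$ for the infimum of $\delta_*(r)$ over fixed designs of total cost at most $B$. Let $\Xi$ be the set of nonnegative measures $\xi$ on $\mathcal X$ with $\int c\,d\xi\le1$. Such a measure counts runs per unit budget. Define

$$\Psi_r(\xi)=\inf_{\beta:\ x_*^\top\beta=r}\ \int\frac12\log\big(1+(x^\top\beta)^2\big)\,d\xi(x).$$

This is concave in $\xi$, being an infimum of linear functions. Replacing $\log(1+y)$ by $y$ gives the variance criterion.

**Theorem 6.1.** *For every $r>0$,*

$$\lim_{B\to\infty}\frac1B\log\frac1{\delta_B(r)}=\max_{\xi\in\Xi}\Psi_r(\xi).$$

**Number of Scales.** The three-scale property of variance-optimal designs does not carry over to this criterion.

**Proposition 6.2.** *Let $x=(1,s)$ with $s\in[0,s_{\max}]$ and $s_{\max}>0$. Let the target be $s_*>s_{\max}$, and let the cost attain its minimum $c_0$ at $s=0$. As $r\to\infty$,*

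$$\max_{\xi\in\Xi}\Psi_r(\xi)=(1+o(1))\frac{\log r}{c_0}.$$

*For each fixed $k$, designs with at most $k$ scales attain at most a fraction $1-1/k+o(1)$ of this value. Hence the number of scales in an optimal design tends to infinity with $r$.*

A competing line can pass through the most replicated scale, and the runs there then give no evidence against it. With Gaussian noise, the remaining runs compensate by contributing evidence quadratic in the discrepancy. With two moments they contribute only its logarithm, so their number matters more than their distance.

## 7 Nonlinear Scaling Laws

The dimension count behind Theorem 5.2 does not require linearity. Suppose that $Y=\mu(\vartheta)+\epsilon$ with admissible noise and $\vartheta$ in an open or closed subset of $\mathbb R^q$. Let the target be a continuous function $\tau(\vartheta)$, define $\delta_*(r)$ accordingly, and put

$$J_*(r)=\inf\Big\{J\Big(\frac{\mu(\vartheta)-\mu(\vartheta')}2\Big):\ |\tau(\vartheta)-\tau(\vartheta')|>2r\Big\}.$$

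**Theorem 7.1.** *Suppose that each $\mu_i$ is a polynomial of degree at most $d$, where $d\ge1$, and that $J_*(r)<\infty$. With $p=2q+1$,*

$$\tfrac14e^{-2J_*(r)}\le\delta_*(r)\le d^{2q}\big[e\,(1+2J_*(r)/p)\big]^pe^{-J_*(r)} .$$

*Also, $\delta_*(r)\ge\frac12e^{-J(h)-\|a\|_2}$ for every half-difference $h$ in the infimum.*

**Example 2.** Consider the law $E+A_1N^{-\alpha_1}+A_2D^{-\alpha_2}$ of Hoffmann et al. (2022), with positive parameters and additive noise. Let the runs lie on a geometric grid, $N_i=N_0\kappa^{j_i}$ and $D_i=D_0\kappa^{k_i}$, with $\kappa>1$ and integers $0\le j_i,k_i<d$. The means are polynomials of degree at most $d$ in the five parameters

$$\big(E,\ A_1N_0^{-\alpha_1},\ \kappa^{-\alpha_1},\ A_2D_0^{-\alpha_2},\ \kappa^{-\alpha_2}\big).$$

Theorem 7.1 applies to the loss at any target and to the compute-optimal model size. It needs neither linearization nor identifiability.

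## 8 Conclusion and Further Remarks

Under a variance bound, the confidence that a fixed linear design can guarantee is governed by one explicit overlap. Variance is the correct summary under the conditions of Corollary 5.4. It can be misleading when a few runs carry the extrapolation.

Several limitations remain. The law must be correctly specified, the variance bound known, and the design fixed in advance. The results concern high confidence: the constant $C$ is large, and at levels such as $\delta=0.05$ our bounds offer little over Chebyshev's inequality. We give no efficient algorithm for the regions. Finally, Proposition 4.3 shows that an exponential factor in $p$ is necessary in Theorem 4.2, but we do not know whether the power of the logarithm is.

## A Deferred Proofs

The letter $C$ denotes universal constants that may change between lines.

### A.1 Results of Section 4

**Proof of Proposition 4.1.** Since $P_{\pm h}(\zeta)=2^{-n}e^{-J(h)}e^{\pm a\cdot\zeta}$, the identity and the upper bound in (2) follow. For uniform signs, $\mathbb E|a\cdot\zeta|\le\|a\|_2$, so Jensen's inequality gives the second lower bound. The first follows from Cauchy–Schwarz:

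$$e^{-2J(h)}=\Big(\sum_\zeta\sqrt{P_hP_{-h}}\Big)^2\le\Delta(h)\sum_\zeta\max\{P_h,P_{-h}\}\le2\Delta(h).$$

If $|h_i'|\le|h_i|$ for all $i$, flipping the signs independently with suitable probabilities maps $P_{\pm h}$ to $P_{\pm h'}$. A common randomization cannot decrease overlap, so $\Delta(h')\ge\Delta(h)$. $\square$

**From regions to intervals.** Suppose that a closed set $G$ confuses only vectors with $|L(h)|\le r$. The values of $L$ on the confidence region then lie in an interval of length at most $2r$. Take $\widehat L$ to be the midpoint of their range, or $0$ if the region is empty. This estimator is measurable because projections of $\sigma$-compact sets are Borel. Its error is at most $r$ whenever $\epsilon\in G$. Hence

$$\delta_*(r)\le\text{the risk of }G. \tag{5}$$

**Proof of Theorem 4.2.** Let $h$ attain $\Delta_*(r)$ and let $s>1$. An interval of half-width $r$ cannot contain both $L(sh)=sr$ and $L(-sh)=-sr$. Under the two-valued laws $P_{\pm sh}$, its two miss probabilities therefore sum to at least $\Delta(sh)$. Letting $s\downarrow1$ proves the lower bound.

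For the upper bound, apply Theorem 5.3, proved in Appendix A.3, with $e^{-t}=\Delta_*(r)$. If $|L(h)|\ge r$, monotonicity gives $\Delta(h)\le\Delta(rh/L(h))\le e^{-t}$, so $h$ is not confused. Now use (5). $\square$

**Proof of Proposition 4.3.** Let $K=p-1$. The parameters are $\theta,\nu_1,\dots,\nu_K$, the target is $\theta$, and

$$Y_{k1}=\nu_k+\epsilon_{k1},\qquad Y_{k2}=\theta-\nu_k+\epsilon_{k2},\qquad k=1,\dots,K.$$

If $L(h)=r$, then $(1+h_{k1}^2)(1+h_{k2}^2)\ge(h_{k1}+h_{k2})^2=r^2$ for every $k$. Thus $\Delta_*(r)\le r^{-K}$.

Put $d=r+1$, $w=\sqrt{1+d^2}$ and $q=(1-d/w)/2$. Under the first hypothesis, let $\theta=w-2d<-r$. Let the errors be independent copies of $d+w\zeta$, where the sign $\zeta$ equals $1$ with probability $q$. They have mean zero and variance one. The sum $Z_k=Y_{k1}+Y_{k2}$ equals $-w$ with probability $(1-q)^2$, and equals $w$ with probability $2q(1-q)$. Under the second hypothesis, negate $\theta$ and the errors.

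Under both hypotheses, draw the $\nu_k$ independently and uniformly from $[-R,R]$. The errors are bounded. So, as $R\to\infty$, the joint law of $(Y_{k1})_k$ and $Z$ is within $o(1)$ in total variation of the product of the uniform law and the law of $Z$. Therefore $2\delta_*(r)$ is at least the overlap of the two laws of $Z$. Counting outcomes with $K/2$ entries equal to each of $\pm w$ gives

$$\delta_*(r)\ge\frac12\binom K{K/2}\big(2q(1-q)^3\big)^{K/2}.$$

As $r\to\infty$, we have $2q(1-q)^3\sim1/(2r^2)$. Since $\binom K{K/2}\ge2^K/\sqrt{2K}$, it follows that $\liminf r^K\delta_*(r)\ge2^{p/2}/(4\sqrt K)$. This exceeds the stated constant. $\square$

### A.2 Multilinear Polynomials and the Explicit Region

For a multilinear polynomial $F(z)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}z_i$ with complex coefficients, put $\|F\|^2=\sum_S|c_S|^2$. For a subspace $W$ of such polynomials with orthonormal basis $(F_j)$, put $K_W(z)=\sum_j|F_j(z)|^2$.

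**Lemma A.1.** *For admissible noise, $\mathbb E|F(\epsilon)|^2\le\|F\|^2$, with equality if all conditional variances are one. Moreover, $|F(z)|^2\le\|F\|^2K_W(z)$ for every $F\in W$, and $\mathbb EK_W(\epsilon)\le\dim W$.*

*Proof.* Write $F=F_0+z_nF_1$, where $F_0$ and $F_1$ do not involve $z_n$. Conditioning on the first $n-1$ errors gives $\mathbb E|F|^2\le\mathbb E|F_0|^2+\mathbb E|F_1|^2$, with equality for unit conditional variance. Induction proves the first claim. The others follow from Cauchy–Schwarz and from summing over the basis. $\square$

For $f:\{\pm1\}^n\to\mathbb C$, define

$$T_hf(z)=\sum_\zeta f(\zeta)\prod_i\frac12\Big(1+\zeta_i\frac{z_i-\sinh a_i}{\cosh a_i}\Big). \tag{6}$$

This polynomial equals $f(\zeta)$ at the point with coordinates $z_i=h_i+\zeta_i\cosh a_i$. When $\zeta\sim P_{-h}$, these coordinates are independent with mean zero and variance one. Lemma A.1 gives the first identity below, and the second is immediate from (6):

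$$\|T_hf\|^2=\sum_\zeta P_{-h}(\zeta)|f(\zeta)|^2,\qquad T_hf(z)+T_{-h}(1-f)(z-2h)=1. \tag{7}$$

**Proof of Proposition 5.1.** Let $f=\mathbf 1\{a\cdot\zeta>0\}$, and decide for $h$ when $T_hf(Y+h)\ge1/2$. Under mean $-h$, an error requires $T_hf(\epsilon)\ge1/2$. Under mean $h$, it requires $T_{-h}(1-f)(\epsilon)>1/2$. By Markov's inequality, Lemma A.1 and (7), these probabilities sum to at most

$$4P_{-h}(f=1)+4P_h(f=0)=4\Delta(h).$$

The two-valued laws give the lower bound. $\square$

**Lemma A.2** (Maximal Inequality). *For admissible noise and $\eta>0$,*

$$\mathbb E\sup_{h\in V}\ e^{-2(1+\eta)J(h)}\prod_i(1+h_i\epsilon_i)^2\le(1+1/\eta)^p.$$

*Proof.* Write $\prod_i(1+h_iz_i)=\sum_kQ_{k,h}(z)$, where $Q_{k,h}(z)=\sum_{|S|=k}\prod_{i\in S}h_iz_i$. The map $h\mapsto Q_{k,h}$ is a homogeneous polynomial of degree $k$ in $p$ coordinates on $V$. Its values lie in the span $W_k$ of its coefficients, and $\dim W_k\le\binom{k+p-1}k$.

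With $\lambda=1+\eta$, Lemma A.1 and Cauchy–Schwarz give

$$\prod_i(1+h_iz_i)^2\le\Big(\sum_k\lambda^k\|Q_{k,h}\|^2\Big)\Big(\sum_k\lambda^{-k}K_{W_k}(z)\Big).$$

The first factor equals $\prod_i(1+\lambda h_i^2)$, which is at most $e^{2\lambda J(h)}$ by Bernoulli's inequality. The second does not depend on $h$. Its expectation at $z=\epsilon$ is at most

$$\sum_{k\ge0}\lambda^{-k}\binom{k+p-1}k=(1-1/\lambda)^{-p}=(1+1/\eta)^p.\qquad\square$$

**Proof of Theorem 5.2.** Put $\eta=p/(2A)$ and define

$$N_h(z)=\prod_i\frac{1+h_i^2+(1+h_iz_i)^2}2,\qquad G=\Big\{z:\ N_h(z)\le e^{2(1+\eta)J(h)+A-p}\ \text{ for all }h\in V\Big\}.$$

**Step 1: Risk.** Form $\tilde\epsilon$ by replacing each $\epsilon_i$, independently with probability $1/2$, by an independent uniform sign. Then $\tilde\epsilon$ is admissible, and

$$N_h(\epsilon)=\mathbb E\Big[\prod_i(1+h_i\tilde\epsilon_i)^2\ \Big|\ \epsilon\Big].$$

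Lemma A.2 applied to $\tilde\epsilon$ gives $\mathbb E\sup_he^{-2(1+\eta)J(h)}N_h(\epsilon)\le(1+2A/p)^p$. Markov's inequality gives the stated risk.

**Step 2: Separation.** Fix a coordinate. Put $w^2=1+h_i^2$, $U=1+h_iz_i$ and $U'=1-h_i(z_i-2h_i)$, so that $U+U'=2w^2$. By Cauchy–Schwarz,

$$(w^2+U^2)(U'^2+w^2)\ge w^2(U+U')^2=4w^6.$$

Multiplying over coordinates gives $N_h(z)N_{-h}(z-2h)\ge e^{6J(h)}$. If $z$ and $z-2h$ both lie in $G$, then

$$6J(h)\le4(1+\eta)J(h)+2(A-p).$$

Since $A>p$, this rearranges to $J(h)\le A$.

**Step 3: Intervals.** If $J_*(r)\le p$, the right side of (3) is at least one. Otherwise take $A=J_*(r)$. Since $J$ is even and increases strictly along rays, $|L(h)|>r$ implies $J(h)>A$. Now use (5). $\square$

### A.3 The Region Matching the Overlap

Let $V_{\mathbb C}=V+\mathrm iV$. For $h\in V_{\mathbb C}$, put $w_i(h)=\sqrt{1+|h_i|^2}$ and $J(h)=\sum_i\log w_i(h)$. Let $\nu$ be the volume measure on $V_{\mathbb C}$ of the Hermitian metric $\sum_i|dh_i|^2/w_i(h)^2$.

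**Lemma A.3** (Volume). *For every $A>0$, $\ \nu\{J\le A\}=(2\pi A)^p/p!$.*

*Proof.* Consider the one-form $\alpha=\frac12\sum_i\log(1+|h_i|^2)\,d\arg h_i$. It is smooth on $\mathbb C^n$, because $\log(1+y)/y$ is smooth at $y=0$. Restrict it to $V_{\mathbb C}$. Then

$$d\alpha=\sum_i\frac{d\operatorname{Re}h_i\wedge d\operatorname{Im}h_i}{1+|h_i|^2}$$

is the Kähler form of the metric, so $\nu=(d\alpha)^p/p!$.

Let $R$ be the vector field generating the rotations $h\mapsto e^{\mathrm i\theta}h$. We have $\alpha(R)=J$. On $V_{\mathbb C}\setminus\{0\}$, the form $\gamma=\alpha/J$ is rotation invariant and satisfies $\gamma(R)=1$. Cartan's formula gives $\iota_Rd\gamma=0$. The top-degree form $(d\gamma)^p$ therefore vanishes, so $\gamma\wedge(d\gamma)^{p-1}$ is closed.

The function $J$ is proper and has positive radial derivative away from zero. Its positive level sets are thus smooth and compact. By Stokes' theorem,

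$$p!\,\nu\{J\le A\}=\int_{J=A}\alpha\wedge(d\alpha)^{p-1}=A^p\int_{J=A}\gamma\wedge(d\gamma)^{p-1},$$

and the last integral does not depend on $A$. As $A\downarrow0$, the volume is asymptotic to that of a Euclidean ball of radius $\sqrt{2A}$ in $\mathbb C^p$. This identifies the constant. $\square$

For $g\in V$, define a norm on $V_{\mathbb C}$ by

$$\|u\|_g=\max\Big\{\max_i\frac{|u_i|}{w_i(g)},\ \Big(\frac1p\sum_i\frac{|u_i|^2}{w_i(g)^2}\Big)^{1/2}\Big\}.$$

**Lemma A.4** (Covering). *The set $\{h\in V:J(h)\le A\}$ is covered by at most $[C(1+A/p)]^p$ sets $\{h:\|h-g\|_g\le1/32\}$, with centers $g\in V$ satisfying $J(g)\le A$.*

*Proof.* **Step 1: A Euclidean estimate.** Let $E\subset\mathbb R^n$ be a $p$-dimensional subspace, and let

$$U=\{z\in E:\|z\|_\infty\le1,\ \|z\|_2^2\le p\}.$$

Let $Z$ be standard Gaussian on $E$. Its coordinate variances $\ell_i$ are at most one and sum to $p$. Šidák's inequality (1967) states that every centered Gaussian vector satisfies $\mathbb P(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le c_i)$. With Chebyshev's inequality, it gives

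$$\mathbb P(\|Z\|_\infty\le3)\ge\prod_i(1-\ell_i/9)\ge(8/9)^p.$$

Also, $\mathbb P(\|Z\|_2^2>9p)\le2^{p/2}e^{-9p/4}\le6^{-p}$. Hence $\mathbb P(Z\in3U)\ge2^{-p}$. The density of $Z$ is at most $(2\pi)^{-p/2}$, so $\operatorname{vol}_p(U)\ge3^{-p}$.

**Step 2: Small balls.** Let $\rho=1/128$ and $B(g)=\{g+u:u\in V_{\mathbb C},\ \|u\|_g\le\rho\}$. Each $w_i$ is $1$-Lipschitz in its coordinate, so

$$(1-\rho)w_i(g)\le w_i(h)\le(1+\rho)w_i(g)\qquad\text{for }h\in B(g). \tag{8}$$

Dividing coordinate $i$ by $w_i(g)$ maps $V$ to a subspace $E$. It maps $B(g)-g$ to a set containing $\rho(U+\mathrm iU)/\sqrt2$. Step 1 and (8) give

$$\nu(B(g))\ge\big[\rho^2/(18(1+\rho)^2)\big]^p.$$

Furthermore,

$$\log\frac{1+|g_i+u_i|^2}{1+g_i^2}\le\frac{g_i^2+2|u_i|^2}{1+g_i^2}\le\log(1+g_i^2)+\frac{2|u_i|^2}{w_i(g)^2}.$$

Thus $J\le2A+p$ on $B(g)$ whenever $J(g)\le A$.

**Step 3: Packing.** By Lemma A.3 and $p!\ge(p/e)^p$, any disjoint family of such balls has at most $[C(1+A/p)]^p$ members. Take a maximal family. For every $h\in V$ with $J(h)\le A$, the ball $B(h)$ meets some $B(g)$ in the family. Then (8) gives $w_i(h)\le3w_i(g)$ for all $i$. The triangle inequality yields $\|h-g\|_g\le4\rho=1/32$. $\square$

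Let $\Phi$ be the standard normal distribution function, which extends to an entire function. Define the smoothed tests

$$F_h=T_hf_h,\qquad f_h(\zeta)=\Phi(a\cdot\zeta/\sqrt p).$$

Since $f_{-h}=1-f_h$, equation (7) gives

$$F_h(z)+F_{-h}(z-2h)=1. \tag{9}$$

**Lemma A.5** (Smoothed Tests).

*(i) For real $h$, $\|F_h\|^2\le e^p\Delta(h)$.*

*(ii) Let $g\in V$ with $J(g)\le A$. The map $u\mapsto F_{g+u}$ extends holomorphically to a neighborhood of $\{u\in V_{\mathbb C}:\|u\|_g\le1/8\}$. On this set, $\|F_{g+u}\|\le e^{4A+2p}$.*

*Proof.* (i) For $y\le0$, we have $\Phi(y/\sqrt p)\le e^{-y^2/(2p)}\le e^{p/2+y}$. Hence $e^{-y}\Phi(y/\sqrt p)^2\le e^pe^{-|y|}$ for all real $y$. Combine this with (7) and (2).

(ii) **Step 1: Continuation.** The branch points $\pm\mathrm i$ of $\operatorname{arsinh}$ lie at distance $w_i(g)$ from $g_i$. So $a_i=\operatorname{arsinh}(g_i+u_i)$ is holomorphic for $|u_i|<w_i(g)$, with derivative at most $1/(w_i(g)-|u_i|)$ in modulus. For $\|u\|_g\le1/8$, it follows that

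$$\|a-a(g)\|_\infty\le1/7,\qquad\|a-a(g)\|_2^2\le p/49.$$

In particular $\cosh a_i\ne0$, and (6) defines the extension.

Write $a_i=b_i+\mathrm iy_i$ with $b_i,y_i$ real. Then $|y_i|\le1$ and $\|y\|_2^2\le p/8$. Since $\tanh$ is $1$-Lipschitz and $\tanh^2a_i(g)\le\log(1+g_i^2)$,

$$S:=\sum_i\tanh^2b_i\le4J(g)+2p/49\le4A+p.$$

**Step 2: An integral of products.** For $\operatorname{Re}\lambda>0$, the two-sided Laplace transform of $s\mapsto\Phi(s/\sqrt p)$ is $e^{p\lambda^2/2}/\lambda$. Inversion gives

$$\Phi(s/\sqrt p)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\lambda s+p\lambda^2/2}}\lambda\,d\tau,\qquad\lambda=1+\mathrm i\tau.$$

This holds for complex $s$ by analytic continuation. Substituting into (6),

$$F_{g+u}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{p\lambda^2/2}}\lambda\,\Pi_\tau\,d\tau,\qquad \Pi_\tau(z)=\prod_i\frac{\cosh((\lambda-1)a_i)+z_i\sinh(\lambda a_i)}{\cosh a_i}.$$

**Step 3: One factor.** The quantity $\|\Pi_\tau\|^2$ is the product of the squared norms of the factors. Dropping the index, each squared norm equals

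$$\frac{|\cosh(\mathrm i\tau a)|^2+|\sinh((1+\mathrm i\tau)a)|^2}{|\cosh a|^2}=\frac{\cosh b\,\cosh(b-2\tau y)+\sin y\,\sin(2\tau b+y)}{\cosh^2b-\sin^2y}.$$

Put $\chi=|\tau y\tanh b|$. Because $(\log\cosh)''\le1$ and $|b|/\cosh^2b\le|\tanh b|$,

$$\frac{\cosh(b-2\tau y)}{\cosh b}\le e^{2\chi+2\tau^2y^2},\qquad\frac{|\sin y\,\sin(2\tau b+y)|}{\cosh^2b}\le2\chi+y^2.$$

The denominator is at least $\cosh^2b\,\cos^2y\ge e^{-2y^2}\cosh^2b$. Using $e^P+Q\le e^{P+Q}$ for $P,Q\ge0$, the squared norm of the factor is at most

$$\exp(4\chi+2\tau^2y^2+3y^2)\le\exp(2\tanh^2b+4\tau^2y^2+3y^2).$$

Therefore $\|\Pi_\tau\|\le\exp(S+p\tau^2/4+3p/16)$. Since $|e^{p\lambda^2/2}/\lambda|\le e^{p(1-\tau^2)/2}$,

$$\|F_{g+u}\|\le\frac{e^{S+11p/16}}{2\pi}\int_{\mathbb R}e^{-p\tau^2/4}\,d\tau\le e^{4A+2p}.\qquad\square$$

**Proof of Theorem 5.3.**

**Step 1: The set.** Let $A=2t+8p$, and let $G_1$ be the set from Theorem 5.2. Since $e(1+2y)\le e^{y/2}$ for $y\ge8$, its risk is at most $e^{-A/2}\le e^{-t}$. Put

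$$H=\{h\in V:J(h)\le A,\ \Delta(h)\le e^{-t}\},\qquad G_2=\{z:|F_h(z)|\le1/3\text{ for all }h\in H\}.$$

The set $H$ is symmetric, so by (9), $G_2$ confuses no element of $H$. Hence the closed set $G_1\cap G_2$ confuses only vectors with $\Delta(h)>e^{-t}$. It remains to bound the risk of $G_2$.

**Step 2: One neighborhood.** Fix a center $g$ from Lemma A.4, and put $M=e^{4A+2p}$. Expand $F_{g+u}=\sum_{k\ge0}F^{(k)}(u)$ into homogeneous polynomials in $u$. By Lemma A.5(ii) and Cauchy's estimate,

$$\|F^{(k)}(u)\|\le M4^{-k}\qquad\text{for }\|u\|_g\le1/32.$$

The values of $F^{(k)}$ lie in a fixed space of dimension at most $\binom{k+p-1}k\le2^{k+p}$.

Let $m$ be the least integer with $M2^{-m}\le e^{-t/2}$, so that $m\le C(t+p)$. The partial sum $\sum_{k\le m}F^{(k)}(u)$ lies in a fixed space of dimension at most $D=\binom{m+p}p$. If also $g+u\in H$, Lemma A.5(i) bounds its norm by

$$e^{(p-t)/2}+M4^{-m}\le2e^{(p-t)/2}.$$

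Apply Lemma A.1 to the partial sum and to each later term. Minkowski's inequality gives

$$\Big(\mathbb E\sup_{h\in H,\ \|h-g\|_g\le1/32}|F_h(\epsilon)|^2\Big)^{1/2}\le2\sqrt D\,e^{(p-t)/2}+\sum_{k>m}2^{(k+p)/2}M4^{-k}\le3\sqrt D\,e^{(p-t)/2}.$$

**Step 3: Union bound.** By Markov's inequality, the supremum of $|F_h(\epsilon)|$ over these $h$ exceeds $1/3$ with probability at most $81De^{p-t}$. We have $D\le[e(1+m/p)]^p\le[C(1+t/p)]^p$. By Lemma A.4, there are at most $[C(1+t/p)]^p$ neighborhoods. Summing over them and adding the risk of $G_1$ proves the theorem. $\square$

### A.4 Consequences

**Proof of Corollary 5.4.** The least value of $\|h\|_2^2$ over $h\in V$ with $L(h)=r$ is $r^2/v$. Evaluating $J$ at the minimizer gives the upper bound on $J_*$. Every $h\in V$ satisfies $h_i^2\le\ell\|h\|_2^2$. By concavity, for $h\neq0$,

$$\log(1+h_i^2)\ge\frac{h_i^2}{\ell\|h\|_2^2}\log(1+\ell\|h\|_2^2).$$

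Summing gives the lower bound on $J_*$.

Now put $t=\log(1/\delta)$ and $r^2=2\kappa vt$ for a fixed $\kappa>0$. Then $J_*(r)=(\kappa+o(1))t$. If $\kappa>1$, equation (3) gives $\delta_*(r)<\delta$ eventually. If $\kappa<1$, apply Theorem 4.2 and (2) to the minimum-norm $h$, for which $\|a\|_2\le\|h\|_2$. This gives $\delta_*(r)\ge\frac12e^{-\kappa t-\sqrt{2\kappa t}}$, which eventually exceeds $\delta$. $\square$

**Proof of (4).** The values of a line at two distinct sizes determine its target value linearly. So there is $\kappa>0$, depending on the design and target, such that every line with target value $r$ has absolute value at least $\kappa r$ at all design sizes but one. At least $m$ coordinates of $h$ are therefore that large. The line vanishing at the most replicated size has exactly $m$ nonzero coordinates, all of order $r$.

By monotonicity, $\Delta_*(r)$ lies between the overlaps of two vectors that each have $m$ equal nonzero coordinates of order $r$. Such an overlap is twice the error probability of a majority vote on $m$ bits, with ties broken at random, when each bit is flipped with probability of order $r^{-2}$. It is thus of order $r^{-2\lceil m/2\rceil}$. Apply Theorem 4.2. $\square$

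**Proof of Theorem 6.1.** The set $\Xi$ is weakly compact and $\Psi_r$ is upper semicontinuous, so the maximum exists. To a design of cost at most $B$, associate $\xi_B\in\Xi$, its counting measure divided by $B$.

*Converse.* Take any sequence of such designs with $B\to\infty$, and pass to a subsequence with $\xi_B\to\xi$. Fix $\beta$ with $x_*^\top\beta=r$. The vector $h=X\beta$ has $O(B)$ bounded entries, so $\|a\|_2=O(\sqrt B)$. Theorem 4.2 and (2) give

$$\frac1B\log\frac1{\delta_*(r)}\le\frac{J(h)}B+o(1)\longrightarrow\int\frac12\log\big(1+(x^\top\beta)^2\big)\,d\xi.$$

Taking the infimum over $\beta$ bounds the upper limit by $\Psi_r(\xi)$.

*Attainment.* Let $\xi$ be a maximizer, and let the support of $\xi_0\in\Xi$ be a basis of $\mathbb R^p$. Fix $\eta\in(0,1)$ and put $\xi'=(1-\eta)\xi+\eta\xi_0$. Finite approximation and rounding down give designs of cost at most $B$ with $\xi_B\to\xi'$ and, eventually, $\xi_B\ge\eta\xi_0/2$.

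For these designs, $J_*(r)=O(B)$. The inequality $\xi_B\ge\eta\xi_0/2$ then keeps the minimizing vectors $\beta$ bounded. Passing to convergent subsequences yields

$$\liminf_{B\to\infty}J_*(r)/B\ge\Psi_r(\xi')\ge(1-\eta)\Psi_r(\xi).$$

The prefactor in (3) is polynomial in $B$. Letting $\eta\downarrow0$ completes the proof. $\square$

**Proof of Proposition 6.2.** Every $\xi\in\Xi$ has mass at most $1/c_0$. The constant line gives $\Psi_r(\xi)\le\log(1+r^2)/(2c_0)$.

For the reverse bound, put equal weights on $m$ distinct points of $[0,\eta]$, with total mass $1/\max_{[0,\eta]}c$. As in the proof of (4), every line with target value $r$ has absolute value at least $\kappa r$ at $m-1$ of these points. Hence

$$\Psi_r(\xi)\ge\Big(1-\frac1m\Big)\frac{\log(\kappa r)}{\max_{[0,\eta]}c}.$$

Let $r\to\infty$, and then let $m\to\infty$ and $\eta\downarrow0$.

If $\xi$ is supported on at most $k$ points, take the line with target value $r$ that vanishes at its heaviest point. Its absolute value on $[0,s_{\max}]$ is at most $rs_{\max}/(s_*-s_{\max})$. Therefore $\Psi_r(\xi)\le(1-1/k)(\log r+O(1))/c_0$, uniformly over such designs. $\square$

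**Proof of Theorem 7.1.** For the lower bounds, center the two-valued pair at the midpoint of $\mu(\vartheta)$ and $\mu(\vartheta')$. This gives $\delta_*(r)\ge\Delta(h)/2$, and (2) applies.

For the upper bound, replace $V$ by the set of half-differences $h=(\mu(\vartheta)-\mu(\vartheta'))/2$, which is symmetric. In Lemma A.2, the map $(\vartheta,\vartheta')\mapsto Q_{k,h}$ is now a polynomial of degree at most $dk$ in $2q$ variables. Its values span a space of dimension at most

$$\binom{dk+2q}{2q}\le d^{2q}\binom{k+2q}{2q}=d^{2q}\binom{k+p-1}k.$$

So Lemma A.2 holds with the extra factor $d^{2q}$. Steps 1 and 2 of the proof of Theorem 5.2 use only that lemma and symmetry.

For $p<A<J_*(r)$, any two parameters in the resulting confidence region have target values at most $2r$ apart. The midpoint estimator therefore has miss probability at most $d^{2q}[e(1+2A/p)]^pe^{-A}$. Let $A\uparrow J_*(r)$. If $J_*(r)\le p$, the claimed upper bound is at least one. $\square$
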